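# Essentially Smooth Convex Functions and the Gateaux Renorming Problem for Trees

Claude

*Autonomous unpublished manuscript*

A Banach space that carries an essentially $\beta$-smooth convex function with bounded domain is shown to have an equivalent $\beta$-differentiable norm, which answers a question of Borwein and Vanderwerff. The Hausdorff trees $T$ for which $C_0(T)$ has an equivalent Gateaux differentiable norm are then characterized by means of one lower semicontinuous real function on $T$. This solves a problem of Haydon and Smith.

*Keywords:* essentially smooth, Legendre function, barrier function, Gateaux differentiable norm, tree

*Mathematics Subject Classification:* 46B03, 46B26, 46G05, 52A41

## 1. Introduction

Let $f$ be a proper lower semicontinuous (lsc) convex function on a real Banach space $X$. In the terminology of [1], $f$ is *essentially smooth* when $\partial f$ is single-valued and locally bounded on its domain. It is *essentially strictly convex* when $(\partial f)^{-1}$ is locally bounded on its domain and $f$ is strictly convex on the convex subsets of $\operatorname{dom}\partial f$.

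Given a bornology $\beta$, we speak of *$\beta$-differentiability* when the difference quotients converge uniformly on each member of $\beta$. The Gateaux, weak Hadamard and Fréchet derivatives are the usual cases. An essentially smooth function that is $\beta$-differentiable on $\operatorname{dom}\partial f$ is *essentially $\beta$-smooth*. If it is also essentially strictly convex, it is *$\beta$-Legendre*. A function is *coercive* if it tends to $\infty$ with $\|x\|$.

Borwein and Vanderwerff [2] asked which spaces and which convex sets support such functions. In the Gateaux case their constructions start from a norm with strictly convex dual. Conversely, they obtained a smooth norm from an essentially smooth function with bounded domain, provided that the domain is open or the derivative blows up uniformly at the boundary. Their Question 3.8 asks whether this proviso can be removed. We show that it can, for every bornology. We also show that $X$ carries a $\beta$-Legendre function exactly when it has an equivalent norm that is both $\beta$-differentiable and strictly convex.

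The existence of essentially smooth functions with bounded domain is thus the same as Gateaux renormability, which is strictly weaker than the existence of a strictly convex dual norm [12]. Since Haydon's work [3, 4], the spaces $C_0(T)$ over trees have been the principal test class for such properties. In [4] he determined the trees for which $C_0(T)$ has a strictly convex, a locally uniformly convex, a Kadec or a Fréchet differentiable renorming. He left the Gateaux case open, and observed that the only available constructions were strictly convex dual norms and Talagrand operators, the latter giving Fréchet differentiable norms.

Smith then proved that strictly convex renormability of $C_0(T)$ is sufficient for a Gateaux differentiable norm [9], and characterized the trees giving a strictly convex dual norm [11]. In [10] he found a necessary condition for a Gateaux differentiable norm, expressed by increasing maps into a linear order of transfinite sequences. He also settled the case of lattice norms there, and asked for an internal characterization in general [10, Problem 2].

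Our main result, Theorem 4.1, gives one. It has the form of Haydon's Fréchet criterion, with two changes. The monotone function on $T$ is replaced by a lower semicontinuous one, and the condition on successors is imposed only where this function returns to an earlier value without having gone below it.

Section 2 collects facts from convex analysis, and Section 3 treats general Banach spaces. Section 4 states the criterion for trees and proves its necessity. That proof adapts arguments of Haydon and Smith, and only the form of its conclusion is new. The main step is the converse, in Section 5. Section 6 gives a tree with no uncountable chain to which the criterion applies, although neither of the two classical constructions does.

## 2. Preliminary Facts from Convex Analysis

We begin with three known results. The gauge of a convex set $C$ is denoted by $\mu_C$.

**Fact 2.1.**

*(a)* [1, Theorem 5.6] *If $f$ is essentially smooth, then $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f\neq\emptyset$, and $f$ is Gateaux differentiable there.*

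*(b)* [2, Fact 2.2] *Let $F$ be continuous and convex with $F(0)<1$, and let $C=\{F\le1\}$ be bounded. If $F$ is $\beta$-differentiable at the boundary points of $C$, then $\mu_C$ is $\beta$-differentiable away from $0$.*

*(c)* [2, Theorem 3.3] *Let $X$ have an equivalent $\beta$-differentiable norm and let $C\ni0$ be open and convex. Suppose $\mu_C$ is the decreasing pointwise limit of a sequence of continuous gauges, each $\beta$-differentiable where it is nonzero. Then there is a $\beta$-differentiable convex function $b$ on $C$ such that $b(x)\to\infty$ and $\|b'(x)\|\to\infty$ as $d(x,X\setminus C)\to0$.*

The next two facts are also standard, and their proofs are short.

**Fact 2.2.** *If $f$ is essentially strictly convex and $\phi\in\partial f(x_0)$, then $f-\phi$ is coercive.*

**Proof.** We may assume $\phi=0$, so that $x_0$ minimizes $f$. Choose $\epsilon,R>0$ such that $\|y\|\le R$ whenever $\partial f(y)$ contains a functional of norm at most $\epsilon$. If $f(x)\le f(x_0)+1$, the Brøndsted–Rockafellar theorem [7] provides such a point $y$ within distance $1/\epsilon$ of $x$. Hence $\{f\le f(x_0)+1\}$ is bounded, and convexity gives coercivity. □

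**Fact 2.3.** *(Danskin's rule) Let $M$ be compact, let $\nu\mapsto\phi_\nu$ be a weak$^*$ continuous map of $M$ into a bounded subset of $X^*$, and let $c:M\to\mathbb R$ be lsc. Put*
$$F(x)=\max_{\nu\in M}\,\big(\phi_\nu(x)-c(\nu)\big).$$
*If all maximizers at $x$ give the same functional $\phi$, then $F$ is Gateaux differentiable at $x$.*

**Proof.** The function $F$ is convex and Lipschitz, and $\phi\in\partial F(x)$. Fix $y$ and let $\nu_n$ be a maximizer at $x+y/n$. Then $n\big(F(x+y/n)-F(x)\big)\le\phi_{\nu_n}(y)$. Every cluster point of $(\nu_n)$ is a maximizer at $x$, so the right side tends to $\phi(y)$. □

## 3. Smooth Norms from Essentially Smooth Functions

A sublevel set of an essentially smooth function may reach the boundary of the domain, so its gauge need not be smooth. We use instead the formula behind the Amemiya norm of an Orlicz space (see [5]). The infimum in this formula is attained at a point of subdifferentiability, and therefore inside the domain.

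**Lemma 3.1.** *Let $f\ge0$ be coercive and essentially $\beta$-smooth, with $0\in\operatorname{int}\operatorname{dom}f$. Put*
$$p_f(x)=\inf_{\lambda>0}\lambda\big(1+f(x/\lambda)\big)^2.$$
*Then $p_f$ is sublinear, lies between two positive multiples of the norm, and is $\beta$-differentiable away from $0$. If $f$ is strictly convex on $\operatorname{int}\operatorname{dom}f$, then $p_f$ is not affine on any segment with linearly independent endpoints.*

**Proof.** Write $p=p_f$ and $g=(1+f)^2$. Since $g$ is convex, $p$ is sublinear. Also $p\le g$, and $g$ is bounded near $0$, so $p$ is continuous. Coercivity and convexity give $c>0$ with $1+f\ge c\|\cdot\|$. Therefore
$$\lambda g(x/\lambda)\ge\max\{\lambda,\ c^2\|x\|^2/\lambda\}\ge c\|x\|.$$
For $x\ne0$, this estimate and lower semicontinuity show that the infimum is attained at some $\lambda$. The point $y=x/\lambda$ satisfies $p(y)=g(y)$.

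Take $\phi\in\partial p(y)$. As $p\le g$, we have $\phi\in\partial g(y)$. For $z\in\operatorname{dom}f$ and $0<\epsilon<1$ it follows that
$$\epsilon\,\phi(z-y)\le\big(1+f(y)+\epsilon(f(z)-f(y))\big)^2-(1+f(y))^2.$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\phi/(2+2f(y))\in\partial f(y)$. So $y\in\operatorname{int}\operatorname{dom}f$, and $g$ is $\beta$-differentiable at $y$ with derivative $\phi$. Since $\phi\le p\le g$, with equality at $y$, the function $p$ is $\beta$-differentiable at $y$, and hence at $x$.

Finally, let $p$ be affine on $[x,x']$, where $x$ and $x'$ are linearly independent. Let $y\neq y'$ be their multiples found above. A subgradient $\psi$ of $p$ at $(x+x')/2$ satisfies $\psi\le p\le g$, with equality at $y$ and $y'$. Thus $g$ is affine on $[y,y']$, so $f$ is not strictly convex there. □

**Theorem 3.2.** *Let $X$ be a Banach space and $\beta$ a bornology. The following are equivalent.*

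*(a) $X$ carries an essentially $\beta$-smooth function with bounded domain.*

*(b) $X$ carries a coercive essentially $\beta$-smooth function.*

*(c) $X$ has an equivalent $\beta$-differentiable norm.*

*Moreover, $X$ carries a $\beta$-Legendre function if and only if it has an equivalent norm that is both $\beta$-differentiable and strictly convex.*

**Proof.** (a) ⇒ (b) is trivial. For (b) ⇒ (c), translate the function and add a constant so that Lemma 3.1 applies. Then $p_f(x)+p_f(-x)$ is the required norm. For (c) ⇒ (a), take $(1-\|x\|^2)^{-1}$ on the open unit ball and $+\infty$ elsewhere.

If $f$ is $\beta$-Legendre, we may assume by Fact 2.2 that it is coercive. The last part of Lemma 3.1 then shows that the norm just constructed is strictly convex. Conversely, the square of a strictly convex $\beta$-differentiable norm is $\beta$-Legendre. □

This answers the first half of [2, Question 3.8]. The second half asks for a function whose derivative blows up uniformly, and one exists on the same open set.

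**Corollary 3.3.** *Let $f$ be essentially $\beta$-smooth with bounded domain, and let $C=\operatorname{int}\operatorname{dom}f$. Then there is a $\beta$-differentiable convex function $b$ on $C$ with $b(x)\to\infty$ and $\|b'(x)\|\to\infty$ as $d(x,X\setminus C)\to0$.*

**Proof.** Assume $f\ge0$ and $0\in C$. The gauges $p_{f/n}$ decrease with $n$, and they dominate $\mu_C$ because $\operatorname{dom}f\subset\overline C$. If $\lambda>\mu_C(x)$, then $\lambda(1+f(x/\lambda)/n)^2\to\lambda$. Hence $p_{f/n}\downarrow\mu_C$ pointwise. Now apply Lemma 3.1, Theorem 3.2 and Fact 2.1(c). □

## 4. The Case of Trees

A *tree* is a partially ordered set $T$ in which each set $(0,t]=\{s:s\le t\}$ is well ordered. We use interval notation, with $0$ and $\infty$ as imaginary endpoints, and write $t^+$ for the set of immediate successors of $t$. A *limit node* is a nonminimal node with no immediate predecessor. As in [4], all trees are *Hausdorff*: limit nodes with the same predecessors are equal.

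Give $T$ the coarsest topology in which all the sets $(0,t]$ are clopen. It is locally compact and scattered. The sets $(0,t]$ are compact, and their indicators span a dense subspace of $C_0(T)$. A limit node $t$ has the basic neighborhoods $(s,t]$, and all other nodes are isolated. Nonempty compact sets have maximal elements. See [4, §2] for these facts.

A nonempty set $D\subset T$ is *ever-branching* if each element of $D$ lies below two incomparable elements of $D$. A *cell* is a set $L$ with a least element $r_L$ such that $[r_L,t]\subset L$ for all $t\in L$.

Let $h:T\to\mathbb R$. We call $t$ a *return point* of $h$ if there is $s<t$ such that
$$h(s)=h(t)\le h(v)\quad\text{for all }v\in[s,t].$$
The *plateau* above a node $t$ is
$$P(t)=\{v\ge t: h\text{ is constant on }[t,v]\}.$$

**Theorem 4.1.** *For a tree $T$ the following are equivalent.*

*(a) $C_0(T)$ carries an essentially smooth function with bounded domain.*

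*(b) $C_0(T)$ has an equivalent Gateaux differentiable norm.*

*(c) There is a lower semicontinuous function $h:T\to\mathbb R$ with these two properties.*

- **(R1)** *If $t$ is a return point, then $h(u)\le h(t)$ for all $u\in t^+$, and for some $\eta>0$ only finitely many $u\in t^+$ satisfy $h(u)>h(t)-\eta$.*
- **(R2)** *No plateau contains an ever-branching set.*

For comparison, Haydon's theorem [4] says that $C_0(T)$ has an equivalent Fréchet differentiable norm exactly when some *nonincreasing* $h$ satisfies (R2) and the conclusion of (R1) at *every* node.

Theorem 3.2 gives (a) ⇔ (b). We now prove (b) ⇒ (c). The infima $m_t$ below, and the two ways of showing that they are attained, come from [4]. The idea of iterating transfinitely is Smith's [10].

**Proof of (b) ⇒ (c).** Let $N$ be a Gateaux differentiable norm with $\|\cdot\|_\infty\le N\le C\|\cdot\|_\infty$. For $x\in C_0(T)$ vanishing off $(0,t]$, put
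$$m_t(x)=\inf\{N(x+y): y\in C_0(T)\text{ vanishes off }(t,\infty)\}.$$
Then $m_t$ is $C$-Lipschitz and $m_t(x)\ge\|x\|_\infty$. If $s\le t$, then $m_s(x1_{(0,s]})\le m_t(x)$.

*Step 1: a recursion.* For each $\alpha<\omega_1$ we define a family of pairwise disjoint cells, said to be of stage $\alpha$. Each such cell $L$ comes with numbers $0\le h_L\le\gamma_L$ and a function $x_L\in C_0(T)$. This function is nonnegative and nondecreasing on $(0,r_L]$ and vanishes elsewhere. Write
$$a_L=x_L(r_L),\qquad x_L^t=x_L+a_L1_{(r_L,t]}\quad(t\ge r_L).$$
We require that
$$a_L-m_t(x_L^t)^2=\gamma_L\quad\text{for all }t\in L.\tag{4.1}$$
It follows that $0\le\gamma_L\le a_L-a_L^2$, so $a_L\le1$.

The cells of stage $0$ are the sets $[r,\infty)$ with $r$ minimal. For these we take $x_L=0$ and $h_L=\gamma_L=0$.

Let $E$ be a cell of stage $\alpha$. For $t\in E\setminus\{r_E\}$ and $k\ge1$ define
$$\gamma_{E,k}(t)=a_E+\tfrac1k-m_t\big(x_E^t+\tfrac1k1_{(r_E,t]}\big)^2,$$
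$$g_E(t)=\gamma_E+\sum_{k\ge1}2^{-k}\max\{\gamma_{E,k}(t)-\gamma_E,\,0\}.$$
These functions are nonincreasing in $t$ and at most $1/4$. The *children* of $E$ are the maximal cells in $E\setminus\{r_E\}$ on which $g_E$ is constant and greater than $\gamma_E$. The children of the cells of stage $\alpha$ form stage $\alpha+1$.

On a child $L$, each term of the series is constant. Let $h_L$ be the value of $g_E$ on $L$. Since $\sum2^{-k}=1$, there is $k$ for which $\gamma_{E,k}$ has a constant value $\gamma_L\ge h_L$ on $L$. Put $x_L=x_E^{r_L}+\frac1k1_{(r_E,r_L]}$. Then (4.1) holds, and
$$h_E\le\gamma_E<h_L\le\gamma_L.$$

At a limit stage $\alpha$, the cells are the nonempty intersections $L=\bigcap_{\xi<\alpha}L_\xi$, with $L_\xi$ of stage $\xi$. The nodes $r_{L_\xi}$ increase strictly. Since $T$ is Hausdorff, they converge to a node $r_L$ which is the least element of $L$. Let $x_L$ agree with $x_{L_\xi}$ on each $(0,r_{L_\xi}]$, and let $x_L(r_L)=\sup_\xi a_{L_\xi}$. Then
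$$\|x_L^t-x_{L_\xi}^t\|_\infty\le a_L-a_{L_\xi}\quad\text{for all }t\ge r_L.\tag{4.2}$$
So (4.1) holds with $h_L=\gamma_L=\sup_\xi\gamma_{L_\xi}=\sup_\xi h_{L_\xi}$.

The numbers $h_L$ increase strictly along the cells containing a given node $t$. Hence there are only countably many of these cells, and by the limit step there is a last one, $L$. We define $h(t)=h_L$. Either $t=r_L$, or else $g_L(t)=\gamma_L$, in which case we call $t$ *terminal* in $L$. Note that $h(r_E)=h_E$ and $h\ge h_E$ on $E$, for every cell $E$ of the recursion.

*Step 2: $h$ is lsc, and its return points are terminal.* Let $L$ be the last cell containing $t$. If $t$ is terminal, then $h\ge h(t)$ on the neighborhood $(r_L,t]$. So suppose $t=r_L$.

- If $L$ has stage $0$, then $t$ is minimal.
- If $L$ is a child of $E$, then $h(r_E)<h(t)$, while $h(s)\ge g_E(s)>h(t)$ for $r_E<s<t$.
- If $L=\bigcap L_\xi$ has limit stage, then $h\ge h_{L_\xi}$ on $[r_{L_\xi},t]$, and the values $h(r_{L_\xi})=h_{L_\xi}$ increase strictly to $h(t)$.

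In each of these three cases $h$ is lsc at $t$, and $t$ is not a return point.

*Step 3: properties of a terminal node.* Let $t$ be terminal in $L$. Let $(L_\xi)_{\xi\le\alpha}$ be the cells containing $t$, so that $L=L_\alpha$. Let $m$ be the common value of $m_s(x_L^s)$ for $s\in L$. We claim that
$$N(x_L^t+y)>m\quad\text{whenever }y\text{ vanishes off }(t,\infty).\tag{4.3}$$
Otherwise $z=x_L^t+y$ has $N(z)=m$. Put $w=1_{(r_L,t]}$. For every real $\epsilon$ we have $N(z+\epsilon w)\ge m_{r_L}(x_L)=m$. The differentiable function $\epsilon\mapsto N(z+\epsilon w)^2$ therefore has derivative $0$ at $0$. But $\gamma_{L,k}(t)\le\gamma_L$ for all $k$, which gives $N(z+w/k)^2\ge m^2+1/k$. This contradiction proves (4.3).

Since $g_L$ is nonincreasing, the nodes of $L$ above $t$ are terminal in $L$, and $h$ equals $h(t)$ on them.

Now let $v>t$ satisfy $[t,v)\subset L$ and $v\notin L$. The least $\xi$ with $v\notin L_\xi$ is a successor ordinal, which we denote by $\xi(v)$. Put $E=L_{\xi(v)-1}$. The function $g_E$ equals $h_{L_{\xi(v)}}$ on $[t,v)$ and is smaller at $v$. So $v$ is either terminal in $E$ or the least element of a child of $E$. In both cases
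$$h(v)\le g_E(v)<h_{L_{\xi(v)}}\le h(t).\tag{4.4}$$
In particular $P(t)\subset L$, and $h\le h(t)$ on $t^+$.

*Step 4: (R1) holds.* Let $t$ be a return point, and keep the notation of Step 3. It remains to exclude a sequence of distinct $u_n\in t^+$ with $h(u_n)\to h(t)$. For such a sequence we show that
$$m_{u_n}(x_L^{u_n})\to m.\tag{4.5}$$
The terms with $u_n\in L$ equal $m$, so we may assume that no $u_n$ lies in $L$. By (4.4), $\xi(u_n)$ eventually exceeds any given $\xi<\alpha$.

If $\alpha$ is a limit ordinal, then $u_n$ eventually lies in each $L_\xi$ with $\xi<\alpha$, and (4.5) follows from (4.1) and (4.2). If $L$ is a child of $E$, then (4.4) gives $g_E(u_n)\to g_E(t)$. Each term of the series for $g_E(u_n)$ is at most the corresponding term for $t$, and so converges to it. The term used to define $x_L$ yields (4.5).

Choose $y_n$ vanishing off $(u_n,\infty)$ with $N(x_L^{u_n}+y_n)\to m$. The functions $x_L^{u_n}+y_n-x_L^t$ are bounded and disjointly supported, hence weakly null. Thus $N(x_L^t)\le m$, contrary to (4.3).

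*Step 5: (R2) holds.* Suppose a plateau contains an ever-branching set. By passing to a higher node of that set, we may assume that the plateau is $P(t)$ for a return point $t$. By Step 3 it lies in the cell $L$ in which $t$ is terminal.

Choose nodes $t_e\in P(t)$, indexed by finite binary words, so that $t_{e0}$ and $t_{e1}$ are incomparable and above $t_e$. Put
$$z_n=2^{-n}\sum_{|e|=n}x_L^{t_e}.$$
Then $\|z_{n+1}-z_n\|_\infty\le2^{-n}$. For $|e|=n$ choose $y_e$ vanishing off $(t_e,\infty)$ with $N(x_L^{t_e}+y_e)\le m+2^{-n}$. These $y_e$ have disjoint supports, and $\|y_e\|_\infty\le m+1$. Hence
$$N(z_n)\le m+2^{-n}+2^{-n}C(m+1).$$
The limit of $(z_n)$ contradicts (4.3). □

## 5. Construction of the Norm

In this section $h$ satisfies condition (c) of Theorem 4.1. After composing $h$ with an increasing homeomorphism, we may assume that $1/2\le h\le1$. A second normalization is convenient.

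**Fact 5.1.** *In proving (c) ⇒ (b), one may assume that*
$$h(t)=\liminf_{s\uparrow t}h(s)\quad\text{at every limit node }t.\tag{5.1}$$

**Proof.** Whenever (5.1) fails at $t$, insert a new limit node $t'$ immediately below $t$, and let $h(t')$ be the lower limit. Then $t$ is the only immediate successor of $t'$, and $h(t)<h(t')$. The insertions change no lower limits, so the new tree $T'$ satisfies (5.1).

The old nodes keep their immediate successors, and none of them becomes a return point. A new node satisfies the conclusion of (R1) trivially, and it is maximal in each plateau containing it. Thus (R1) and (R2) persist. Setting $x(t')=x(t)$ embeds $C_0(T)$ isometrically in $C_0(T')$, and Gateaux differentiable norms pass to subspaces. □

Assume (5.1) from now on. Then plateaus are closed. Let $S$ be the set of return points, and note that $P(t)\subset S$ for $t\in S$.

The nodes outside $S$ will be distinguished by open sets, as in the construction of strictly convex dual norms in [11]. The nodes in $S$ will be handled by functionals of Talagrand type. The next two lemmas supply these ingredients.

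**Lemma 5.2.** *There are families $\mathcal V_1,\mathcal V_2,\dots$, each consisting of pairwise disjoint open sets, whose union $\mathcal V$ contains $T$, is closed under finite intersections, and has the following properties.*

*(a) If $t\in S$ and $t'\in P(t)$, then each $V\in\mathcal V$ containing $t'$ contains $t$.*

*(b) For distinct $t,t'\notin S$, some $V\in\mathcal V$ contains exactly one of them.*

**Proof.** For rational $q$, the open set $\{h>q\}$ is the disjoint union of its maximal cells, and these are open. For each pair of rationals $p,q$, form the disjoint family of all sets $U\cap(v,\infty)$, where $U$ is a maximal cell of $\{h>q\}$ and $v$ is a minimal element of $U\cap\{h<p\}$. Add the family $\{T\}$, and the family of singletons of isolated nodes outside $S$.

It suffices to verify (a) and (b) for these families. Taking finite intersections preserves both properties and again gives countably many disjoint families.

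(a) A node $v$ as above is not a return point, since a witness $s<v$ would also lie in $U\cap\{h<p\}$. Suppose $t'\in U\cap(v,\infty)$. As $[t,t']\subset S$, we have $v<t\le t'$, and so $t\in U\cap(v,\infty)$.

(b) We may assume that both nodes are limits. By symmetry and the Hausdorff property, it is enough to find, for each $s<t$, one of our sets $V$ with $t\in V\subset(s,\infty)$. Put $\lambda=h(t)$, and let $r\le t$ be the least node such that $h\ge\lambda$ on $[r,t]$.

If $r=t$, choose $s'\in(s,t)$ and a rational $q$ with $h(s')<q<\lambda$. Let $U$ be the maximal cell of $\{h>q\}$ containing $t$. Its least element $v$ lies in $(s',t)$, and the choice $p=2$ gives the required set.

If $r<t$, then $h>\lambda$ on $[r,t)$, because $t\notin S$. The node $r$ is not a limit, for otherwise its minimality would force $h(r)\le\lambda$. So for some rational $q<\lambda$, the maximal cell $U$ of $\{h>q\}$ containing $t$ has least element $r$. We may assume $s\ge r$. Choose a rational $p$ with $\lambda<p<\min_{[r,s]}h$. By (5.1), the first node $v\in[r,t]$ with $h(v)<p$ lies in $(s,t)$. Take $V=U\cap(v,\infty)$. □

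For $s\in S$ let $F_s=\{u\in s^+:h(u)=h(s)\}$. By (R1) this set is finite, and there is $\eta_s\in(0,1]$ such that
$$h(u)\le h(s)-\eta_s\quad\text{for all }u\in s^+\setminus F_s.$$
Writing $\delta_t$ for evaluation at $t$, put
$$\theta_s=\frac{\eta_s}{4(1+|F_s|)}\Big(\delta_s-\sum_{u\in F_s}\delta_u\Big),\qquad\text{so that}\quad\|\theta_s\|\le\frac{\eta_s}4.$$
Functionals of this kind, and the rank argument below, appear in Haydon's Talagrand operators [4]. In our setting $(\theta_s(x))_{s\in S}$ need not belong to $c_0(S)$.

**Lemma 5.3.** *There are finite sets $J(s)\subset\{t\in S:s\in P(t)\}$, for $s\in S$, with the following property. If $x\in C_0(T)$, $t\in S$ and $x(t)>0$, then there are $s\in P(t)$ and $t^*\in J(s)\cap P(t)$ such that $x(t^*)\ge x(t)$ and $\theta_s(x)\ne0$.*

**Proof.** Put $S_0=S$ and
$$S_{\xi+1}=\{t\in S_\xi:S_\xi\cap P(t)\text{ is not a chain}\},$$
and take intersections at limit ordinals. By (R2) these sets are eventually empty. Say that $t$ has *rank* $\xi$ if $t\in S_\xi\setminus S_{\xi+1}$. Rank is nonincreasing on each plateau $P(t)$ with $t\in S$, and at most one element of $F_t$ has the same rank as $t$.

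Let $J(s)$ consist of $s$ and of those $t\in S$ such that $s\in P(u)$ for some $u\in F_t$ of smaller rank than $t$. The rank decreases strictly along the well ordered set $J(s)$, so $J(s)$ is finite.

We prove the stated property by induction on the rank of $t$. The set where $x$ attains its maximum over the closed set $P(t)$ is compact and nonempty. Let $t^*$ be a maximal element of it. If $\theta_{t^*}(x)\ne0$, take $s=t^*$.

Otherwise $x(t^*)=\sum_{u\in F_{t^*}}x(u)$. Each summand is less than $x(t^*)$, so at least two are positive. One of these corresponds to a node $u$ of smaller rank than $t^*$. The induction hypothesis gives $s\in P(u)$ with $\theta_s(x)\ne0$, and then $t^*\in J(s)$. □

We combine the two lemmas in a maximization over probability measures, where $h(t)$ serves as the price of using $\delta_t$. The perturbations $\theta_s$ may have nonzero cluster points, but (R1) will make these too expensive to use.

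Let $X=C_0(T)$. Let $T_\infty=T\cup\{\infty\}$ be the one-point compactification, with $x(\infty)=0$ for $x\in X$ and $h(\infty)=0$. Let $B$ be the discrete set of *labels*
$$b=(t,s,\sigma,\sigma',n),\qquad s\in S,\quad t\in J(s),\quad\sigma,\sigma'\in\{-1,1\},\quad n\ge1,$$
and let $B\cup\{*\}$ be its one-point compactification. In the compact space
$$T_\infty\times\{-1,1\}\times[0,1]\times(B_{X^*},w^*)\times(B\cup\{*\})$$
consider the points
$$k(t,\sigma)=(t,\sigma,h(t),0,*)\qquad(t\in T_\infty,\ \sigma=\pm1),$$
$$k_b=(t,\sigma,h(t),\sigma'2^{-n}\theta_s,b)\qquad(b=(t,s,\sigma,\sigma',n)\in B).$$
Let $K$ be the closure of the set of all these points. Each $k_b$ is isolated in $K$. The remaining points of $K$ form the closed set $K_*$ of points with last coordinate $*$.

**Lemma 5.4.** *Every $(t,\sigma,\lambda,\theta,*)\in K_*$ satisfies $\lambda\ge h(t)+4\|\theta\|$.*

**Proof.** Lower semicontinuity gives $\lambda\ge h(t)$, so assume $\theta\ne0$. The point is then the limit of a net $(k_{b_i})$ with $b_i=(t_i,s_i,\sigma_i,\sigma_i',n_i)\to*$. Since $\theta\neq0$, we may assume that $n_i$ is constant. The sets $J(s)$ are finite, so $s_i$ eventually leaves every finite set. We may also assume that $\eta_{s_i}\to\eta$, and then $\eta\ge4\|\theta\|>0$. Observe that $h(s_i)=h(t_i)\to\lambda$.

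Choose $v$ with $\theta(1_{(0,v]})\ne0$. Eventually $\theta_{s_i}(1_{(0,v]})\neq0$ and $s_i\ne v$. This means that $s_i<v$ and that the immediate successor $u_i$ of $s_i$ in $(0,v]$ is outside $F_{s_i}$. Hence
$$h(u_i)\le h(s_i)-\eta_{s_i}.$$
Passing to a subnet, let $s_i\to z\in(0,v]$. Then $z$ is a limit node, eventually $u_i<z$, and $u_i\to z$. Therefore $h(z)\le\lambda-\eta$.

It remains to show that $t=z$. There are nodes $u<z$ arbitrarily close to $z$ with $h(u)<\lambda-\eta/2$. Fix one of them. Eventually $s_i>u$ and the constant value of $h$ on $[t_i,s_i]$ exceeds $\lambda-\eta/2$. This forces $u<t_i\le s_i$. Thus $t_i\to z$. □

**Proof of (c) ⇒ (b) in Theorem 4.1.** Let $M$ be the weak$^*$ compact set of Radon probability measures on $K$. For $V\in\mathcal V$, let $K_{V,\sigma}$ be the open set of points of $K$ whose first coordinate is in $V$ and whose second is $\sigma$. Write $n(b)$ for the last entry of a label $b$, and define
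$$Q(\nu)=\sum_{b\in B}4^{-n(b)}\nu(\{k_b\})^2+\sum_{j\ge1}2^{-j}\sum_{V\in\mathcal V_j}\sum_{\sigma=\pm1}\nu(K_{V,\sigma})^2.$$
This function is bounded, convex and lsc on $M$. For $k=(t,\sigma,\lambda,\theta,\cdot)\in K$ put $\ell_x(k)=\sigma x(t)+\theta(x)-\lambda$, and let
$$F(x)=\max_{\nu\in M}\Big(\int_K\ell_x\,d\nu-Q(\nu)\Big).\tag{5.2}$$
This has the form considered in Fact 2.3, with $\phi_\nu(x)=\int(\sigma x(t)+\theta(x))\,d\nu$.

Clearly $F(0)\le0$. Testing with the point masses at the $k(t,\sigma)$ gives $F(x)\ge\|x\|_\infty-2$. So $D=\{F\le1\}$ is a convex neighborhood of $0$ contained in the closed ball of radius $3$. We shall show that $F$ is Gateaux differentiable at each $x$ with $\|x\|_\infty<4$. By Fact 2.1(b), $\mu_D(x)+\mu_D(-x)$ is then the required norm.

Fix such an $x$, and let $\nu$ be a maximizer in (5.2).

*Step 1: on $K_*$, the measure $\nu$ is carried by countably many points $k(t,\sigma)$.* Project $\nu|_{K_*}$ onto the scattered compact space $T_\infty\times\{-1,1\}$. Radon measures on such a space are purely atomic [8]. Denote the masses of the image by $a(t,\sigma)$.

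Replacing $\nu|_{K_*}$ by the measure with mass $a(t,\sigma)$ at each $k(t,\sigma)$ does not change $Q$. By Lemma 5.4 and the bound $\|x\|_\infty<4$, every $k\in K_*$ with first coordinates $(t,\sigma)$ satisfies $\ell_x(k)\le\ell_x(k(t,\sigma))$, with equality only for $k=k(t,\sigma)$. Since $\nu$ is a maximizer, the replacement must leave $\nu$ unchanged.

*Step 2: $a(t,\sigma)=0$ for $t\in S$.* Suppose that $a=a(t,\sigma)>0$.

If $\sigma x(t)\le0$, move this mass to $k(\infty,\sigma)$. The integral in (5.2) increases by at least $a/2$, and $Q$ does not increase. This is impossible.

If $\sigma x(t)>0$, apply Lemma 5.3 to $\sigma x$ to obtain $t^*$ and $s$. Let $\sigma'$ be the sign of $\theta_s(x)$, and move the mass to $k_b$, where $b=(t^*,s,\sigma,\sigma',n)$. Since $h(t^*)=h(t)$, the integral increases by at least $2^{-n}|\theta_s(x)|\,a$. By Lemma 5.2(a), none of the numbers $\nu(K_{V,\pm1})$ increases. So $Q$ increases by at most $2\cdot4^{-n}a$. For large $n$ this again contradicts maximality.

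*Step 3: all maximizers give the same functional.* Let $\nu'$ be another maximizer, with masses $a'(t,\sigma)$. The objective in (5.2) is concave, so $Q$ is affine on $[\nu,\nu']$. Each square occurring in $Q$ is then affine on this segment. Consequently $\nu$ and $\nu'$ agree on every $\{k_b\}$ and on every $K_{V,\sigma}$. Subtracting the masses at the points $k_b$ gives
$$\sum_{t\in V}a(t,\sigma)=\sum_{t\in V}a'(t,\sigma)\qquad(V\in\mathcal V,\ \sigma=\pm1).$$

By Step 2, the restrictions of $a(\cdot,\sigma)$ and $a'(\cdot,\sigma)$ to $T$ are carried by a countable set $A\subset T\setminus S$. The traces of $\mathcal V$ on $A$ include $A$ and are closed under finite intersections. By Lemma 5.2(b), they generate the $\sigma$-algebra of all subsets of $A$. The uniqueness theorem for measures gives $a(t,\sigma)=a'(t,\sigma)$ for every $t\in T$.

The points $k(\infty,\pm1)$ contribute nothing to the functionals, so $\phi_\nu=\phi_{\nu'}$. Fact 2.3 completes the proof. □

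## 6. An Example with No Uncountable Chain

Talagrand's example [12] of a space with a Gateaux differentiable norm but no strictly convex dual norm is built on the chain $\omega_1$, and it has a Fréchet differentiable norm. Theorem 4.1 yields an example with neither feature.

**Example 6.1.** *There is a tree $T$ with no uncountable chain such that $C_0(T)$ has an equivalent Gateaux differentiable norm, while:*

*(a) no equivalent norm is Fréchet differentiable or strictly convex, so that $C_0(T)$ carries no Legendre function;*

*(b) no equivalent norm has a strictly convex dual.*

**Proof.** The nodes of $T$, ordered by extension, are the functions $p:[0,\alpha]\to[0,1]$ with $\alpha<\omega_1$ and $p(0)=0$ that obey three rules.

- At each limit ordinal $\xi\le\alpha$ we have $p(\xi)=\liminf_{\zeta\uparrow\xi}p(\zeta)$.
- The function $p$ is constant on no infinite interval.
- If $\xi<\alpha$ is a return point of $p$, then either $p(\xi+1)=p(\xi)$ or $p(\xi+1)\le p(\xi)-1/n$. Here $n$ is the number of points in the longest interval ending at $\xi$ on which $p$ is constant.

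Let $h(p)=p(\alpha)$. The tree is Hausdorff, $h$ is lsc and satisfies (R1), and plateaus are chains. So Theorem 4.1 gives a Gateaux differentiable norm.

An uncountable chain would give a function on $\omega_1$ obeying the same rules. Its tail infima are eventually constant, and by the first rule their final value is attained cofinally often. At a sufficiently late return to that value, the third rule forces an infinite constant interval. Hence all chains are countable.

We shall use the following way of extending a node.

**(E)** If $0\le\lambda<h(t)$ and $\lambda$ is outside the countable range of $t$, we may repeat the last value of $t$ finitely often and then append $\lambda$. The resulting node is not a return point.

A *window* is a pair $(p,c)$ in which $p$ is not a return point and $h(p)<c\le1$. It *admits* the nodes $t>p$ such that $h>h(p)$ on $(p,t]$ and $h(t)<c$. A window $(p',c')$ *refines* $(p,c)$ if $(p,c)$ admits $p'$ and $c'\le c$. Every window admits some node. By (E), each admitted node lies below the node $p'$ of some refinement.

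Suppose windows $(p_i,c_i)$ refine one another successively, with $c_i$ strictly decreasing. The nodes $p_i$ converge to a node $r$, which is not a return point, and $\lambda=h(r)=\sup_ih(p_i)$ is less than every $c_i$. By (E), the set
$$W=\{s>r:h>\lambda\text{ on }(r,s]\}$$
is ever-branching. Also by (E), each element of $W$ begins an increasing sequence $(p_i')$ in $W$ with $h(p_i')\to\lambda$. The limit $t$ of any such sequence has $h(t)=\lambda$, and is admitted by all the windows $(p_i,c_i)$.

(a) Let $\rho:T\to\mathbb R$ be nondecreasing. We may assume that it is bounded. Choose the windows so that $\rho(p_{i+1})$ is within $1/i$ of the supremum of $\rho$ over the nodes admitted by $(p_i,c_i)$. Then $\rho(t)=\rho(r)$ for every limit $t$ as above, so $\rho$ is constant on $W$.

By [4], a strictly convex or Fréchet differentiable renorming of $C_0(T)$ yields a nondecreasing real function that is constant on no ever-branching set. So neither renorming exists, and Theorem 3.2 excludes Legendre functions.

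(b) Suppose that $N$ is an equivalent norm whose dual $N^*$ is strictly convex. We first use a standard slicing argument (compare [6]). For rational $q>0$ let $A_q=\{v:N^*(\delta_v)>q\}$. For $v\in A_q$ choose a neighborhood $(j_q(v),v]$ on which some function in the unit ball of $N$ exceeds $q$. Given $r<t$, choose $q$ with
$$N^*\big(\tfrac12(\delta_r+\delta_t)\big)<q<\max\{N^*(\delta_r),N^*(\delta_t)\}.$$
Then
$$\{r,t\}\cap A_q\ne\emptyset,\quad\text{and no interval }(j_q(v),v]\text{ with }v\in A_q\text{ contains both }r\text{ and }t.\tag{6.1}$$
We construct a pair for which (6.1) fails for every $q$.

Say that $(p,c)$ *covers* $q$ if every node it admits lies below or equals some $v\in A_q$ with $j_q(v)\le p$. Otherwise, an admitted node with no such $v$ is called an *obstruction*. Let $(q_i)$ list each positive rational infinitely often.

At step $i$, if some refinement of $(p_i,c_i)$ covers $q_i$, take it as $(p_{i+1},c_{i+1})$. Lowering $c_{i+1}$ slightly preserves covering, so we can arrange $c_{i+1}<c_i$. If no refinement covers $q_i$, call $i$ *exceptional*. In that case take any refinement and an obstruction for it, and choose a further refinement $(p_{i+1},c_{i+1})$ with $p_{i+1}$ above the obstruction and $c_{i+1}<c_i$. This determines $r$, $\lambda$ and $W$.

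Next use (E) to choose an increasing sequence $(p_i')$ in $W$, consisting of nodes that are not return points, with $h(p_i')<\min\{c_i,\lambda+1/i\}$. The window $(p_i',c_i)$ refines $(p_i,c_i)$, and the nodes it admits lie in $W$. When $i$ is exceptional, it has an obstruction for $q_i$, and we choose $p_{i+1}'$ above that obstruction. Let $t$ be the limit of $(p_i')$.

Fix $q$. If some window $(p_i,c_i)$ covers $q$, there is $v\in A_q$ with
$$j_q(v)\le p_i<r<t\le v,$$
so (6.1) fails. Otherwise every $i$ with $q_i=q$ is exceptional. If $r\in A_q$, then $j_q(r)\le p_i$ for all large such $i$, although $r$ lies above the obstruction chosen at step $i$. Thus $r\notin A_q$. The same argument with $(p_i')$ gives $t\notin A_q$, and (6.1) fails again. □

Because of (b), the construction of barriers on arbitrary open convex sets in [2, Corollary 3.4] is not available in this space. Our results give smooth barriers on some bounded open convex sets, and they leave the following undecided.

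**Question 6.2.** If $T$ satisfies the conditions of Theorem 4.1, does every open convex subset of $C_0(T)$ carry a Gateaux differentiable convex barrier?

## References

[1] H. H. Bauschke, J. M. Borwein, P. L. Combettes: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces, Commun. Contemp. Math. 3 (2001) 615–647.

[2] J. M. Borwein, J. D. Vanderwerff: Convex functions of Legendre type in general Banach spaces, J. Convex Analysis 8 (2001) 569–581.

[3] R. Haydon: A counterexample to several questions about scattered compact spaces, Bull. London Math. Soc. 22 (1990) 261–268.

[4] R. Haydon: Trees in renorming theory, Proc. London Math. Soc. 78 (1999) 541–584.

[5] H. Hudzik, L. Maligranda: Amemiya norm equals Orlicz norm in general, Indag. Math. 11 (2000) 573–585.

[6] J. Orihuela, R. J. Smith, S. Troyanski: Strictly convex norms and topology, Proc. London Math. Soc. 104 (2012) 197–222.

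[7] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Mathematics 1364, Springer-Verlag (1993).

[8] W. Rudin: Continuous functions on compact spaces without perfect subsets, Proc. Amer. Math. Soc. 8 (1957) 39–42.

[9] R. J. Smith: Trees, Gâteaux norms and a problem of Haydon, J. London Math. Soc. 76 (2007) 633–646.

[10] R. J. Smith: Trees, linear orders and Gâteaux smooth norms, arXiv:0710.4230.

[11] R. J. Smith: Gruenhage compacta and strictly convex dual norms, J. Math. Anal. Appl. 350 (2009) 745–757.

[12] M. Talagrand: Renormages de quelques C(K), Israel J. Math. 54 (1986) 327–334.
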